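# Sharp Smoothness Conditions for Almost Everywhere Continuity in Parametric Set-Valued Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

Set-valued vector quasi-equilibrium problems on a compact semialgebraic subset of $\mathbb R^n$ are considered. The data depend semialgebraically on the variables and on the value of a coefficient mapping $h$ with $s>1$ derivatives in the Hölder sense, and the parameter is a constant added to $h$. Without monotonicity or convexity, the solution maps are shown to be Hausdorff continuous at almost every parameter when $s\ge n/2$. For weak vector variational inequalities with $m\ge2$ criteria on compact convex semialgebraic sets, $s\ge(m+1)/2$ suffices, whereas Sard's theorem requires $s\ge m$. The first bound is optimal for $n\ge3$ and the second for $n>m$. In the latter case, the optimal Hölder exponent and the optimal dimension bound for the exceptional parameters are also found.

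## 1. Introduction and Preliminaries

For parametric equilibrium problems, upper semicontinuity of the solution map follows from closedness and compactness. Lower semicontinuity is much harder to obtain. Fan and Li [1] proved it for two set-valued vector quasi-equilibrium problems, assuming that $F(x,y,z)$ avoids $-\partial C(x)$ for every solution $x$, every feasible $y$ and every $z\in T(x,\lambda)$; for related conditions see [2, 3]. This assumption fails whenever $y=x$ is feasible and $0\in F(x,x,z)$, so it excludes variational inequalities. Other results use strict monotonicity [4, 5].

Without such assumptions, solutions can disappear at some parameters, and the question is how many parameters are affected. Fort's theorem [6] shows that they form a meager set, but a meager set can have full measure. Daniilidis and Pang [7] proved almost everywhere continuity for closed-valued semialgebraic maps; see also [8]. For data of finite smoothness, the available tools are Sard's theorem [9–11] and its set-valued versions [12]. With $m$ criteria the solution set typically has dimension $m-1$, and these tools require $m$ derivatives.

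In this paper we show that about half as many derivatives suffice, and that fewer do not. We work in finite dimensions, with data that are semialgebraic apart from a coefficient mapping $h$, and the parameter is a constant added to $h$. The general result, Theorem 3.1, covers both problems of [1] in this setting. For weak vector variational inequalities on compact convex semialgebraic sets in $\mathbb R^n$ with $2\le m<n$, Theorems 3.2 and 4.2 give the following picture.

| Smoothness $s$ of the operator | Solution map |
|---|---|
| $s<(m+1)/2$ | may fail to be lower semicontinuous at almost every parameter of an open set |
| $(m+1)/2\le s<m$ | is pointwise Hölder of every order below $1/m$ almost everywhere; order $1/m$ may fail |
| $s\ge m$ | is pointwise Lipschitz almost everywhere |

The last row is the range of Sard's theorem and is included for comparison. The first two rows appear to be new. For convex bodies that are not semialgebraic, and operators with $s\ge(m+1)/2$, a boundary with $(m+3)/2$ derivatives suffices. In dimension $2m+5$ this is optimal even for linear operators (Theorems 3.4 and 4.4).

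The reason for the gain is that critical points of corank one almost never destroy continuity, so only those of corank at least two need a Sard-type estimate. Our treatment of corank one develops the classical fact that a real function has only countably many local extreme values. The counterexamples use nested cubes in the manner of Whitney [13] and Kaufman [14].

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the uniform norm. We write $H$ for the Hausdorff distance, with $H(\emptyset,\emptyset)=0$ and $H(\emptyset,E)=\infty$ for $E\ne\emptyset$. The $\gamma$-dimensional Hausdorff measure is $\mathcal H^\gamma$, and "l.s.c" means lower semicontinuous.

For $s=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$, a mapping is of class $\mathcal C^s$ if its derivatives of order $k$ exist and are locally $\beta$-Hölder. Thus $\mathcal C^{3/2}=C^{1,1/2}$ and $\mathcal C^2=C^{1,1}$. We use the Tarski–Seidenberg theorem and the basic properties of semialgebraic dimension [15], together with the following results.

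**Lemma 1.1** (Poincaré–Miranda Theorem). *Let $G$ be a continuous mapping from a box $\prod_{i=1}^q[a_i,b_i]$ to $\mathbb R^q$. If, for each $i$, $G_i\le0$ on the face $x_i=a_i$ and $G_i\ge0$ on the face $x_i=b_i$, then $G$ has a zero.*

**Lemma 1.2** (see [11]; also [16, Theorem 1.1]). *Let $f$ be a $\mathcal C^s$ mapping from an open subset of $\mathbb R^N$ to $\mathbb R^q$, with $s>1$, and let $0\le r<\min\{N,q\}$ be an integer. Then*
$$\mathcal H^{r+(N-r)/s}\big(f(\{\operatorname{rank}Df\le r\})\big)=0.$$

**Lemma 1.3** (see [15, Theorem 9.2.1]). *Let $\Sigma$ be a bounded semialgebraic set. There is a semialgebraic homeomorphism from a finite simplicial complex onto $\operatorname{cl}\Sigma$ under which $\Sigma$ corresponds to a union of open simplices.*

**Lemma 1.4** (Hironaka's Uniformization Theorem; see [17, Theorem 0.1]). *Every compact semialgebraic set $E$ is the image, under a real analytic mapping, of a compact real analytic manifold without boundary whose components have dimension at most $\dim E$.*

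Let $A\subset\mathbb R^n$ be compact, $Y=\mathbb R^m$, and $Z$ a finite-dimensional space. The data
$$K(x,u)\subseteq\mathbb R^n,\quad T(x,u)\subseteq Z,\quad F(x,y,z,u)\subseteq Y,\quad C(x,u)\subseteq Y$$
may depend on a coefficient $u\in\mathbb R^q$. Each $C(x,u)$ is a closed convex pointed cone with nonempty interior. For a continuous mapping $g:A\to\mathbb R^q$ we consider the two problems of [1], in which $u$ stands for $g(x)$.

**PSVQEP 1.** Find $x\in A\cap\operatorname{cl}K(x,u)$ such that every $y\in K(x,u)$ admits some $z\in T(x,u)$ with
$$F(x,y,z,u)\subseteq Y\setminus(-\operatorname{int}C(x,u)).\tag{1.1}$$

**PSVQEP 2.** Find $x\in A\cap\operatorname{cl}K(x,u)$ such that every $y\in K(x,u)$ admits some $z\in T(x,u)$ with
$$F(x,y,z,u)\cap\big(Y\setminus(-\operatorname{int}C(x,u))\big)\ne\emptyset.\tag{1.2}$$

Let $\Sigma_i\subseteq A\times\mathbb R^q$ consist of the pairs $(x,u)$ satisfying the requirements of PSVQEP $i$. The solution set is then $S_i[g]=\{x:(x,g(x))\in\Sigma_i\}$. For a fixed continuous $h:\mathbb R^n\to\mathbb R^q$, put
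$$S_i(p)=S_i[h+p],\qquad p\in\mathbb R^q.$$
The format of [1] arises when $p=(\lambda,\mu)$, only $T$ depends on the first block of $u$, and only $K$ depends on the second.

We call $p$ *stable* for $S_i$ if $H(S_i[g],S_i(p))\to0$ as $\|g-h-p\|\to0$, where $g$ ranges over all continuous mappings on $A$. We call it *$\alpha$-stable* if, for some constant $c$,
$$H(S_i[g],S_i(p))\le c\,\|g-h-p\|^\alpha\tag{1.3}$$
whenever $\|g-h-p\|$ is small enough. At a stable parameter, $S_i(\cdot)$ is Hausdorff continuous. In particular it is l.s.c there, and it is upper semicontinuous in the sense of [1] if $S_i(p)$ is closed.

## 2. Stability of Level Sets

This section provides the two tools needed for the positive results.

Let $M$ be a compact smooth manifold without boundary, with the metric given by a smooth embedding in a Euclidean space. For a continuously differentiable $f:M\to\mathbb R^q$, put
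$$V_c(f)=f(\{\operatorname{rank}Df\le q-c\}),\qquad c=1,2,$$
$$\omega_p(\varepsilon)=\sup\{H(g^{-1}(p),f^{-1}(p)):g\text{ continuous},\ \|g-f\|\le\varepsilon\}.$$

**Theorem 2.1.** *Let*

(i) *every component of $M$ have dimension at most $q+d$, where $d\ge0$;*

(ii) *$f:M\to\mathbb R^q$ be continuously differentiable.*

*Then, as $\varepsilon\to0$,*

(a) *$\omega_p(\varepsilon)\to0$ for every $p\notin V_2(f)$ outside countably many Lipschitz hypersurfaces;*

(b) *for almost every $p\notin V_2(f)$, $\omega_p(\varepsilon)=O(\varepsilon^\alpha)$ for all $0<\alpha<1/(d+1)$;*

(c) *$\omega_p(\varepsilon)=O(\varepsilon)$ for every $p\notin V_1(f)$.*

**Proof.** Near a point where $\operatorname{rank}Df\ge q-1$, some $q-1$ components of $f$ can be completed to a continuously differentiable chart. Hence these points are covered by the interiors of countably many compact coordinate boxes $I\times[0,1]^e$, with $I\subset\mathbb R^{q-1}$ and $0\le e\le d+1$, in each of which
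$$f(a,b)=(a,\varphi(a,b))$$
after a permutation of the components. A box of dimension zero is understood to be a point.

Firstly, we work in one box. Let $L$ be a Lipschitz constant for both $\varphi$ and the parametrization of the box. For each of the $2^{je}$ closed dyadic cubes $Q\subseteq[0,1]^e$ of generation $j$, define the Lipschitz functions
$$\varphi_Q^-(a)=\min_{b\in Q}\varphi(a,b),\qquad\varphi_Q^+(a)=\max_{b\in Q}\varphi(a,b).$$
For $p=(a,t)\in I\times\mathbb R$, let $\eta_j(p)$ be the least of the numbers $|t-\varphi_Q^\pm(a)|$. Suppose that $g$ is continuous, $\varepsilon>0$, and
$$\|g-f\|\le\varepsilon,\qquad\{a':|a'-a|\le\varepsilon\}\subseteq I,\qquad(L+1)\varepsilon<\eta_j(p).\tag{2.1}$$
We claim that every point of the box lying in one of the sets $f^{-1}(p)$, $g^{-1}(p)$ is within $L\max\{\varepsilon,2^{-j}\}$ of the other set.

Let $f(a,b)=p$ and $b\in Q$. Then $\varphi_Q^-(a)\le t\le\varphi_Q^+(a)$, so there are $b^-,b^+\in Q$ with
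$$\varphi(a,b^-)\le t-\eta_j(p),\qquad\varphi(a,b^+)\ge t+\eta_j(p).$$
By (2.1), the mapping
$$G(a',\theta)=g(a',(1-\theta)b^-+\theta b^+)-p,\qquad|a'-a|\le\varepsilon,\ 0\le\theta\le1,$$
satisfies the sign conditions of Lemma 1.1. A zero of $G$ gives the required point of $g^{-1}(p)$.

Conversely, let $g(a',b)=p$ and $b\in Q$. Then $|a'-a|\le\varepsilon$ and $|\varphi(a,b)-t|\le(L+1)\varepsilon$. Thus the interval $\varphi(a,Q)$ meets $(t-\eta_j(p),t+\eta_j(p))$ and has no endpoint there. It therefore contains $t$, and $f^{-1}(p)$ meets $\{a\}\times Q$. This proves the claim.

Secondly, let $p\notin V_2(f)$. The compact set $f^{-1}(p)$ is covered by finitely many box interiors, each of which meets it. Since $M$ is compact, these also cover $g^{-1}(p)$ when $\|g-f\|$ is small. In particular, if $f^{-1}(p)$ is empty, so is $g^{-1}(p)$.

If $p$ lies on none of the graphs of the functions $\varphi_Q^\pm$, then for each $j$ condition (2.1) holds in all these finitely many boxes once $\varepsilon$ is small. This proves (a).

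In each box, the set of $p\in I\times\mathbb R$ with $\eta_j(p)<j^{-2}2^{-j(d+1)}$ has measure at most $4j^{-2}\operatorname{vol}I$. By the Borel–Cantelli lemma, almost every $p$ satisfies
$$\eta_j(p)\ge j^{-2}2^{-j(d+1)}$$
for all large $j$, in each box where $\eta_j(p)$ is defined. Choose $j$ with $2^{-j}\le\varepsilon^\alpha<2^{1-j}$. As $\alpha(d+1)<1$, condition (2.1) holds for small $\varepsilon$, and (b) follows.

Finally, if $p\notin V_1(f)$, cover $f^{-1}(p)$ by finitely many box interiors in which $f(a,b)=a$, now with $a\in\mathbb R^q$. Lemma 1.1 gives a solution of $g(a,b)=p$ with $|a-p|\le\varepsilon$ for each $b$. Every solution in the box satisfies the same inequality. This proves (c). $\square$

The next lemma lets us apply Theorem 2.1 to sets that are neither smooth nor closed.

**Lemma 2.2.** *Let $\Sigma$ be a nonempty bounded semialgebraic set. There are a compact analytic manifold $M$ without boundary, with components of dimension at most $\dim\Sigma$, and an analytic mapping $\phi$ of $M$ onto $\operatorname{cl}\Sigma$ such that*

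(a) *$\phi$ is a uniform limit of continuous mappings $\phi_k:M\to\Sigma$;*

(b) *there is a countable family of analytic submanifolds, of dimension at most $\dim\Sigma$, such that for every $w\in M$ some member contains $\phi(w)$ and has its tangent space there contained in the image of $D\phi(w)$.*

**Proof.** Let $\tau$ be the homeomorphism of Lemma 1.3. For each open simplex $\sigma$ with $\tau(\sigma)\subseteq\Sigma$, apply Lemma 1.4 to $\tau(\operatorname{cl}\sigma)$. The disjoint union of the resulting manifolds and mappings gives $M$ and $\phi$. On the part belonging to $\sigma$, put
$$\phi_k=\tau\big((1-1/k)\,\tau^{-1}\circ\phi+b_\sigma/k\big),$$
where $b_\sigma$ is the barycenter of $\sigma$. This proves (a).

We prove (b) for any analytic mapping on a connected analytic manifold, by induction on the dimension of the manifold. Dimension zero is trivial. On the dense open set where the rank is maximal, the rank theorem supplies countably many submanifolds as required.

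The remaining points lie locally in the zero set of an analytic function $\Delta\not\equiv0$, namely a minor of $D\phi$. Each zero of $\Delta$ has finite order, so it lies in one of the countably many analytic hypersurfaces $\{\partial^\gamma\Delta=0,\ \nabla\partial^\gamma\Delta\ne0\}$. Apply the induction hypothesis to the restrictions of $\phi$ to their components. $\square$

## 3. Upper and Lower Semicontinuity of Solution Sets

We now establish continuity of $S_1(\cdot)$ and $S_2(\cdot)$ at almost every parameter. The first theorem needs no monotonicity, convexity or semicontinuity of $K$, $T$ and $F$.

**Theorem 3.1.** *Let*

(i) *$A$ and the graphs of $K,T,F,C$ be semialgebraic;*

(ii) *$h$ be of class $\mathcal C^s$ with $s>1$;*

(iii) *$i\in\{1,2\}$, and $d\ge0$ be an integer with $\dim\Sigma_i\le q+d$ (the choice $d=n$ is always allowed).*

*Put $\nu=\min\{n,d+2\}$. Then, for $S_i$,*

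(a) *the parameters that are not stable form a set of Hausdorff dimension at most $\max\{q-1,\ q-2+\nu/s\}$;*

(b) *if $s\ge\nu/2$, almost every parameter is $\alpha$-stable for all $0<\alpha<1/(d+1)$;*

(c) *if $s\ge\min\{n,d+1\}$, almost every parameter is $1$-stable.*

**Proof.** By the Tarski–Seidenberg theorem, $\Sigma_i$ is semialgebraic. It suffices to treat $|p|<R$ for a fixed $R$, and mappings $g$ with $\|g-h-p\|\le\varepsilon\le1$. Then $S_i[g]$ depends only on the bounded set
$$\Sigma=\Sigma_i\cap\{(x,u):|u|\le\max\nolimits_A|h|+R+1\},$$
which we may assume nonempty. Take $M$, $\phi=(\phi^1,\phi^2)$ and $\phi_k=(\phi_k^1,\phi_k^2)$ from Lemma 2.2. Define
$$\Psi(x,u)=u-h(x),\qquad f=\Psi\circ\phi.$$

Firstly, we show that, for $\varepsilon>0$,
$$H(S_i[g],S_i(p))\le2L\,\omega_p(2\varepsilon),\tag{3.1}$$
where $L>0$ is a Lipschitz constant of $\phi^1$. Put
$$f_g=\phi^2-g\circ\phi^1+p,\qquad f_{g,k}=\phi_k^2-g\circ\phi_k^1+p.$$
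Then $\|f_g-f\|\le\varepsilon$, and $\|f_{g,k}-f\|\le2\varepsilon$ for large $k$. Since $\phi_k(M)\subseteq\Sigma\subseteq\phi(M)$,
$$\phi_k^1\big(f_{g,k}^{-1}(p)\big)\subseteq S_i[g]\subseteq\phi^1\big(f_g^{-1}(p)\big).$$

Let $E=\phi^1(f^{-1}(p))$. By the second inclusion, every point of $S_i[g]$ is within $L\omega_p(\varepsilon)$ of $E$. By the first, every point of $E$ is within $L\omega_p(2\varepsilon)+\|\phi_k^1-\phi^1\|$ of $S_i[g]$. Letting $k\to\infty$ gives $H(S_i[g],E)\le L\omega_p(2\varepsilon)$. The same bound holds with $h+p$ in place of $g$, and (3.1) follows.

Secondly, we show that, for $c\in\{1,2\}$ with $c\le q$,
$$\mathcal H^{\,q-c+\min\{n,d+c\}/s}(V_c(f))=0.\tag{3.2}$$
(If $c>q$, the set $V_c(f)$ is empty.) Let $\operatorname{rank}Df(w)\le q-c$, and let $B$ be a submanifold associated with $w$ by Lemma 2.2(b). Then $\Psi|_B$ has rank at most $q-c$ at $\phi(w)$. The kernel of $D\Psi$ has dimension $n$, so $\dim B\le q-c+n$. Also $\dim B\le q+d$. Hence
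$$\dim B-(q-c)\le\min\{n,d+c\}.$$

If $\dim B>q-c$, apply Lemma 1.2 to $\Psi|_B$ with $r=q-c$. Otherwise, the whole set $\Psi(B)$ has Hausdorff dimension at most $q-c$. There are only countably many $B$, so (3.2) follows.

Finally, by (3.2), $V_2(f)$ has dimension at most $q-2+\nu/s$ and is Lebesgue null when $s\ge\nu/2$. Likewise, $V_1(f)$ is Lebesgue null when $s\ge\min\{n,d+1\}$. The three assertions follow from (3.1) and Theorem 2.1. $\square$

For vector quasi-variational inequalities, $d$ is controlled by the number of criteria, whatever the number of variables.

**Theorem 3.2.** *Let hypotheses* (i) *and* (ii) *of Theorem 3.1 be satisfied. Write $u=(z_1,\dots,z_\ell,v)$ with $z_j\in\mathbb R^{m\times n}$ and $v\in\mathbb R^k$, $k\ge0$, and let*

(iii) *$T(x,u)=\{(z_1,\dots,z_\ell)\}$ and $F(x,y,z,u)=\{z_1(y-x),\dots,z_\ell(y-x)\}$;*

(iv) *$K=K(v)$ be convex and depend only on $v$, and $C=C(x,v)$ depend only on $(x,v)$.*

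*Then the conclusions of Theorem 3.1 hold with $d=m-1$ for $S_1$ and with $d=\ell m-1$ for $S_2$. In particular, almost every parameter is stable for $S_1$ if $s\ge(m+1)/2$, and for $S_2$ if $s\ge(\ell m+1)/2$.*

**Proof.** Suppose first that $\ell=1$, so that $\Sigma_1=\Sigma_2$. If $(x,z,v)\in\Sigma_1$, the convex sets $z(K(v)-x)$ and $-\operatorname{int}C(x,v)$ are disjoint. By separation, there is a unit vector $\xi\in\mathbb R^m$ such that $w=-z^{\mathsf T}\xi$ lies in the normal cone $N_{\operatorname{cl}K(v)}(x)$.

The triples $(x,w,v)$ with $x\in\operatorname{cl}K(v)$ and $w\in N_{\operatorname{cl}K(v)}(x)$ form a semialgebraic set. Minty's mapping $(x,w,v)\mapsto(x+w,v)$ is injective on it, because $x$ is the projection of $x+w$ onto $\operatorname{cl}K(v)$. This set therefore has dimension at most $n+k$.

For fixed $w$ and $\xi$, the matrices $z$ with $z^{\mathsf T}\xi=-w$ form an affine space of dimension $mn-n$. Consequently,
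$$\dim\Sigma_1\le(n+k)+(m-1)+(mn-n)=q+m-1.$$

For general $\ell$, membership in $\Sigma_1$ implies the condition just considered for $z_1$ alone, which again gives $\dim\Sigma_1\le q+m-1$. PSVQEP 2 is the problem with the single $\ell m\times n$ matrix obtained by stacking the $z_j$ and with the product cone $C(x,v)^\ell$. Hence $\dim\Sigma_2\le q+\ell m-1$. $\square$

**Remark 3.3.** The constraint still moves with $x$, since $v=b(x)+\mu$ for a block $b$ of $h$. Examples are $K_0+b(x)+\mu$, with $K_0$ convex and semialgebraic, and $\{y:Gy\le b(x)+\mu\}$.

For closed $K(v)$ and a fixed cone $C$, Theorem 3.2 also covers bifunctions $\Phi(x,y)+\lambda(y-x)$ that are not semialgebraic. It is enough that $\Phi(x,x)=0$, that $\Phi(x,\cdot)$ is $C$-convex and differentiable at $x$, and that $x\mapsto D_y\Phi(x,x)$ is of class $\mathcal C^s$. Indeed, replacing $\Phi(x,y)$ by $D_y\Phi(x,x)(y-x)$ does not change the solutions. One inclusion follows from $\Phi(x,y)-D_y\Phi(x,x)(y-x)\in C$, and the other from differentiation along the segment $[x,y]$.

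From now on, $S(\lambda)$ denotes the solution set of the special case
$$x\in K,\qquad(h(x)+\lambda)(y-x)\notin-\operatorname{int}\mathbb R^m_+\quad\forall y\in K,\tag{3.3}$$
where $A=K$ is compact and convex and $\lambda\in\mathbb R^{m\times n}$. We call $K$ a *convex body of class $\mathcal C^{s+1}$* if $K=\{\rho\le0\}$ for a convex function $\rho$ of class $\mathcal C^{s+1}$ that takes a negative value.

**Theorem 3.4.** *Let*

(i) *$m\ge2$ and $s\ge(m+1)/2$;*

(ii) *$h$ be of class $\mathcal C^s$ and $K$ be a convex body of class $\mathcal C^{s+1}$.*

*Then almost every $\lambda$ is $\alpha$-stable for* (3.3), *for all $0<\alpha<1/m$.*

**Proof.** We may assume $\rho(0)<0$. By the implicit function theorem, the radial function $r$ of $K$ is of class $\mathcal C^{s+1}$ on the Euclidean unit sphere. Choose $0<\delta<\min r$ and a smooth nondecreasing function $\beta$ that vanishes near $0$ and has $\beta(1)=1$. For unit vectors $e$ and $t\ge0$, put
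$$\theta(te)=\big(\delta t+\beta(t)(r(e)-\delta)\big)e.$$
This is a $\mathcal C^{s+1}$ diffeomorphism taking the unit ball onto $K$.

Let $\Sigma$ and $\Sigma'$ be the sets $\Sigma_1$ of (3.3) for $K$ and for the ball, respectively. A pair $(x,z)$ with $x\in K$ lies in $\Sigma$ exactly when $z$ maps no vector of the tangent cone of $K$ at $x$ into $-\operatorname{int}\mathbb R^m_+$. Hence $\Sigma=\Theta(\Sigma')$, where
$$\Theta(x,z)=\big(\theta(x),\,z\,D\theta(x)^{-1}\big)$$
is of class $\mathcal C^s$. By the proof of Theorem 3.2, $\dim\Sigma'\le q+m-1$, with $q=mn$.

Apply Lemma 2.2 to the intersection of $\Sigma'$ with a large ball, and replace $\phi,\phi_k$ by $\Theta\circ\phi,\Theta\circ\phi_k$. The proof of (3.1) is unchanged. The resulting $f$ is of class $\mathcal C^s$ on a manifold whose components have dimension at most $q+m-1$. Lemma 1.2 with $r=q-2$ shows that $V_2(f)$ is null, and Theorem 2.1(b) completes the proof. $\square$

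## 4. Discontinuity of Solution Sets

This section shows that the preceding bounds are optimal already for problem (3.3). In all examples, the rows of $h(x)$ equal a single vector $G(x)$. Let $\lambda_1,\dots,\lambda_m$ be the rows of $\lambda$. By separation, a point $x\in K$ belongs to $S(\lambda)$ exactly when
$$-G(x)-\sum_{i=1}^m\xi_i\lambda_i\in N_K(x)\quad\text{for some }\xi\in\mathbb R^m_+\text{ with }\sum_i\xi_i=1.\tag{4.1}$$

For $\sigma>0$, a *$\sigma$-series* is a sum $g=\sum_{j\ge1}g_j$ of smooth mappings such that, for suitable constants $c_k$,
$$\|D^kg_j\|\le c_k\,j^{c_k}\,4^{(k-\sigma)j},\qquad k\ge0,\ j\ge1.\tag{4.2}$$
The $\beta$-Hölder seminorm of $D^kg_j$ is at most a constant times $\|D^kg_j\|^{1-\beta}\|D^{k+1}g_j\|^\beta$. So a $\sigma$-series is of class $\mathcal C^s$ for every $s<\sigma$. Its derivatives of order less than $\sigma$ are bounded and can be computed termwise.

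We call $t$ a *nonopen value* of $g:\mathbb R^N\to\mathbb R^k$ if $t=g(v)$ for some $v\in[0,1]^N$ having a neighborhood whose image is not a neighborhood of $t$.

**Lemma 4.1.** *Let $N\ge2$.*

(a) *There is an $(N/2)$-series $g:\mathbb R^N\to\mathbb R^2$ for which almost every point of $(0,1)^2$ is a nonopen value.*

(b) *For $\sigma>N/2$ there is a $\sigma$-series $g:\mathbb R^N\to\mathbb R^2$ whose nonopen values in $(0,1)^2$ have Hausdorff dimension at least $N/\sigma$.*

(c) *There is an $N$-series $g:\mathbb R^N\to\mathbb R$ such that, for almost every $t\in(0,1)$, some sequence $v_k\in[0,1]^N$ satisfies*
$$t\ne g(v_k)\to t,\qquad\frac{\operatorname{dist}(v_k,g^{-1}(t))}{|g(v_k)-t|^{1/N}}\to\infty.$$

**Proof.** We begin with a construction common to all three parts. Let $w$ run over finite words in the letters $0,\dots,4^N-1$. Write $|w|$ for the length of $w$, and $w^-$ for $w$ without its last letter. Put $\gamma_j=(j+1)^{-2}$ and $Q_\emptyset=[0,1]^N$.

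Given $Q_w$ with $|w|=j-1$, divide it into $4^N$ congruent cubes $R_{wi}$, numbered so that $R_{w0}$ does not touch $\partial Q_w$. Let $Q_{wi}$ be $R_{wi}$ shrunk about its center by the factor $1-\gamma_j$. Since $\prod_{j\ge1}(1-\gamma_j)=1/2$, the side $r_j$ of the cubes of generation $j$ satisfies $4^{-j}/2\le r_j\le4^{-j}$.

For $|w|=j\ge1$, choose a smooth $\chi_w:\mathbb R^N\to[0,1]$ that equals $1$ on $Q_w$, is supported in $R_w$ shrunk by the factor $1-\gamma_j/2$, and satisfies $\|D^k\chi_w\|\le c_k(4^j/\gamma_j)^k$. Given vectors $a_w$ with $a_\emptyset=0$ and $|a_w-a_{w^-}|\le c\,4^{-\sigma|w|}$, put
$$g=\sum_{j\ge1}\ \sum_{|w|=j}(a_w-a_{w^-})\chi_w.\tag{4.3}$$
The supports within one generation are disjoint, so (4.3) is a $\sigma$-series, and all its terms are supported in $(0,1)^N$.

If $v\in[0,1]^N$ lies in an infinite chain of cubes $Q_w$, then $g(v)$ is the limit of $a_w$ along the chain. Otherwise there is a longest $w$ with $v\in Q_w$, and $g(v)$ lies on a segment $[a_w,a_{wi}]$.

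For $|w|=j$, let $B_w\subset Q_w$ be an open cube of side $\gamma_{j+1}r_j/16$ in a corner of $Q_w$. It misses the supports of all $\chi_{wi}$. Hence the cubes $B_w$ are pairwise disjoint, and $g=a_w$ on $B_w$.

Firstly, we prove (a). Starting from $D_\emptyset=[0,1]^2$, divide each square $D_w$ into $4^N$ congruent squares $D_{wi}$. The side in generation $j$ is $\delta_j=4^{-jN/2}$. Let $P\subset[0,1]^2$ be a compact nowhere dense set of positive measure containing $0$.

Take $a_\emptyset=0$. Choose $a_w\in P\cap D_w$ if this set is nonempty, and $a_w=a_{w^-}$ otherwise. Then (4.3) gives an $(N/2)$-series $g^0=\sum_i g_i^0$. Its range contains $P$ and lies in the union of $P$ with countably many segments. By Baire's theorem, the range has empty interior.

Let $g^1$ be given by (4.3) with $a_w=e_w$, the lower left corner of $D_w$. Let $\theta_w$ be a similarity of $\mathbb R^N$ taking $B_w$ onto $(0,1)^N$, and put
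$$g=g^1+\sum_{j\ge0}\ \sum_{|w|=j}\delta_j\,g^0\circ\theta_w.$$
The ratio of $\theta_w$ is $O((j+2)^24^j)$. Grouping the terms $\delta_jg_i^0\circ\theta_w$ by the value of $i+j$, and using the disjointness of the $B_w$, shows that $g$ is an $(N/2)$-series.

On $B_w$ we have $g=e_w+\delta_{|w|}g^0\circ\theta_w$. Thus $g(B_w)$ has empty interior and contains $e_w+\delta_{|w|}P$. So every point of
$$P^*=\bigcup_w\big(e_w+\delta_{|w|}P\big)$$
is a nonopen value. The set $P^*$ occupies at least a fixed positive fraction of every $D_w$. By the Lebesgue density theorem, it has full measure in $[0,1]^2$.

Secondly, we prove (b). In the lower left corner of each of the $4^N$ squares $D_i$ of the first generation, place a square of side $4^{-\sigma}<\delta_1$. Iterating gives a self-similar Cantor set $P$ of dimension $N/\sigma<2$, and $P\cap(0,1)^2$ has the same dimension. Use (4.3) with $a_w$ the lower left corners of the squares of this construction. As before, the range contains $P$ and has empty interior.

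Finally, we prove (c). Put $b=4^N$ and $a_w=\sum_{i\le|w|}w_ib^{-i}$, so that (4.3) is an $N$-series with $g\ge a_w$ on $Q_w$. Let $v_w$ be the common point of $Q_{w0},Q_{w00},\dots$. Then $g(v_w)=a_w$, and $v_w$ is at distance at least $4^{-|w|}/8$ from the complement of $Q_w$.

For almost every $t\in(0,1)$, the sequence $b^jt$ is dense modulo $1$. Hence there are words $w$ of lengths $j\to\infty$ with $0<a_w-t=o(4^{-Nj})$. For these words $g^{-1}(t)$ misses $Q_w$, so the points $v_w$ have the required properties. $\square$

**Theorem 4.2.** *Let $2\le m<n$ and $K=[-2,2]^n$ in* (3.3).

(a) *There is a mapping $h$, of class $\mathcal C^s$ for every $s<(m+1)/2$, such that $S(\cdot)$ fails to be l.s.c at almost every point of a nonempty open set.*

(b) *For every $\sigma>(m+1)/2$ there is a mapping $h$, of class $\mathcal C^s$ for every $s<\sigma$, such that $S(\cdot)$ fails to be l.s.c on a set of Hausdorff dimension at least $\max\{mn-1,\ mn-2+(m+1)/\sigma\}$.*

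(c) *There is a mapping $h$, of class $\mathcal C^s$ for every $s<m$, such that at almost every point $\lambda$ of a nonempty open set,*
$$\limsup_{\lambda'\to\lambda}\frac{H(S(\lambda'),S(\lambda))}{|\lambda'-\lambda|^{1/m}}=\infty.$$

**Proof.** Let $k\in\{1,2\}$, $N=m-1+k\le n$, and let $g:\mathbb R^N\to\mathbb R^k$ be continuous. Write $x=(v,x')\in\mathbb R^N\times\mathbb R^{n-N}$ and put
$$G(x)=(g(v),0,x')\in\mathbb R^k\times\mathbb R^{m-1}\times\mathbb R^{n-N}.$$
Split each row as $\lambda_i=(\lambda_i^1,\lambda_i^2,\lambda_i^3)$ in the same way.

Consider those $\lambda$ for which $\lambda_1^2,\dots,\lambda_m^2$ are the vertices of a simplex in $\mathbb R^{m-1}$ with $0$ in its interior. The barycentric coordinates $\xi_i(\lambda)$ of $0$ are smooth in $\lambda$. Put
$$\pi(\lambda)=-\sum_i\xi_i(\lambda)\lambda_i^1,\qquad\zeta(\lambda)=-\sum_i\xi_i(\lambda)\lambda_i^3.$$
Let $\Omega$ be the open set of such $\lambda$ with $\pi(\lambda)\in(0,1)^k$ and $|\zeta(\lambda)|<1$. For $\lambda\in\Omega$, (4.1) gives
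$$S(\lambda)\cap\operatorname{int}K=\{(v,\zeta(\lambda)):v\in(-2,2)^N,\ g(v)=\pi(\lambda)\}.\tag{4.4}$$

Subtracting one vector from all the $\lambda_i^1$ adds that vector to $\pi(\lambda)$ and leaves $\zeta(\lambda)$ unchanged. Hence $\pi$ is a submersion of $\Omega$ onto $(0,1)^k$. Moreover, by (4.4), $S(\cdot)$ is not l.s.c at $\lambda$ whenever $\pi(\lambda)$ is a nonopen value of $g$.

For (a), take $k=2$ and $g$ from Lemma 4.1(a). The assertion follows because preimages of null sets under a submersion are null.

For (b), take $k=2$. Locally, $\pi$ is a coordinate projection in suitable smooth coordinates, so passing to preimages raises the Hausdorff dimension of a nonempty set by at least $mn-2$. If $\sigma\le m+1$, use Lemma 4.1(b). Otherwise use $g(v)=(v_1,\frac12+v_2^2)$, whose nonopen values include $(0,1)\times\{\frac12\}$.

For (c), take $k=1$ and $g$ from Lemma 4.1(c). For almost every $\lambda\in\Omega$, that lemma gives a sequence $v_j$ for $t=\pi(\lambda)$. Subtract $g(v_j)-t$ from all the $\lambda_i^1$ to obtain $\lambda^{(j)}$. Then $|\lambda^{(j)}-\lambda|=|g(v_j)-t|$, and $(v_j,\zeta(\lambda))\in S(\lambda^{(j)})$ for large $j$. This point is at distance at least $1$ from $\partial K$, so (4.4) gives
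$$H(S(\lambda^{(j)}),S(\lambda))\ge\min\{1,\operatorname{dist}(v_j,g^{-1}(t))\}.$$
Since $N=m$, the assertion follows. $\square$

**Remark 4.3.** Taking $m=n-1$ in Theorem 4.2(a) shows that the general bound $n/2$ of Theorem 3.1(b) is optimal for every $n\ge3$.

The two problems of [1] can also behave differently for the same data. In Theorem 3.2, take $\ell\ge2$, $n>\ell m$, $A=K=[-2,2]^n$ and $C=\mathbb R^m_+$. Then PSVQEP 2 is (3.3) with $\ell m$ criteria. For the mapping $h$ of Theorem 4.2(a), $S_2(\cdot)$ fails to be l.s.c almost everywhere on an open set, while $S_1(\cdot)$ is continuous almost everywhere.

The last theorem shows that the smoothness of $K$ in Theorem 3.4 cannot be lowered. In particular, convexity of the constraint set is no substitute for semialgebraicity in Theorem 3.2.

**Theorem 4.4.** *Let $m\ge2$ and $n=2m+5$. There are a linear mapping $h$ and a convex body $K$, of class $\mathcal C^{s+1}$ for every $0<s<(m+1)/2$, such that $S(\cdot)$ fails to be l.s.c on a set of positive measure.*

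**Proof.** Put $N=m+1$, and let $g=\sum_jg_j$ be given by Lemma 4.1(a).

Firstly, we realize $g$ as a partial gradient. Let $\kappa_j\ge0$ be a smooth $1$-periodic function with integral $1$ over a period, obtained by rescaling a fixed bump to an interval of length $1/(4j^2)$. Put
$$\tau_j(t)=\int_0^t\big(1-\kappa_j(4^jt')\big)\,dt'.$$
Then $\tau_j$ is $4^{-j}$-periodic and $\|\tau_j^{(k)}\|\le c_kj^{2k}4^{(k-1)j}$ for $k\ge0$. Since $\sum_j1/(4j^2)<1$, the set
$$U=\{a\in[0,1]^2:\tau_j'(a_1)=\tau_j'(a_2)=1\text{ for all }j\}$$
has positive measure. By the Leibniz rule,
$$\psi(a,v)=\sum_j\big\langle(\tau_j(a_1),\tau_j(a_2)),\,g_j(v)\big\rangle$$
is an $(N/2+1)$-series. As $N/2+1>2$, its second derivatives are bounded. Hence
$$\Phi(a,v)=\psi(a,v)+\tfrac\gamma2\big(\langle a,a\rangle+\langle v,v\rangle\big)$$
is strongly convex for large $\gamma$, and
$$\nabla_a\Phi(a,v)=g(v)+\gamma a,\qquad a\in U,\ v\in\mathbb R^N.\tag{4.5}$$

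Secondly, we define the problem. Write
$$x=(a,v,r,b)\in\mathbb R^2\times\mathbb R^N\times\mathbb R\times\mathbb R^N,\qquad b=(b',b'')\in\mathbb R^2\times\mathbb R^{m-1}.$$
Choose $R$ larger than the maximum of $1+|\Phi|+2|\nabla_v\Phi|$ on $[0,1]^{2+N}$. Let $\beta(r,b)\ge0$ be a smooth convex function of quadratic growth that vanishes for $|(r,b)|\le R$. Put
$$K=\{x:\Phi(a,v)-r+\beta(r,b)\le0\},\qquad G(x)=\big(0,\,b,\,0,\,(a,0)\big).$$
Then $G$ is linear and $K$ is a convex body of the stated classes.

Finally, we compute the solutions. Denote the blocks of a row by superscripts. Consider those $\lambda$ for which the $\lambda_i^{b''}$ are the vertices of a simplex with $0$ in its interior. Let $\xi(\lambda)$ be the barycentric coordinates of $0$, and put $\bar\lambda=\sum_i\xi_i(\lambda)\lambda_i$. Let $\Omega$ be the open set of such $\lambda$ with $1<\bar\lambda^r<2$ and $|\bar\lambda^v|<1$.

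In the region $|(r,b)|<R$, the normal cone at a boundary point of $K$ is generated by $(\nabla_a\Phi,\nabla_v\Phi,-1,0)$. For $\lambda\in\Omega$, the $b''$-block of (4.1) forces $\xi=\xi(\lambda)$. The $r$-block forces $x\in\partial K$, with multiplier $\bar\lambda^r$. Thus the solutions in this region are exactly the points satisfying
$$a=-\bar\lambda^{b'},\qquad r=\Phi(a,v),\qquad b=-\bar\lambda^v-\bar\lambda^r\nabla_v\Phi(a,v),\qquad\nabla_a\Phi(a,v)=-\bar\lambda^a/\bar\lambda^r.\tag{4.6}$$
If $-\bar\lambda^{b'}\in U$, then by (4.5) the last equation reads
$$g(v)=\pi(\lambda):=\gamma\bar\lambda^{b'}-\bar\lambda^a/\bar\lambda^r.$$

The mapping $\lambda\mapsto(-\bar\lambda^{b'},\pi(\lambda))$ is a submersion of $\Omega$ onto $\mathbb R^4$. So, on a set of $\lambda$ of positive measure, $-\bar\lambda^{b'}\in U$ and $\pi(\lambda)$ is a nonopen value of $g$.

Fix such a $\lambda$. Take $v\in[0,1]^N$ with $g(v)=\pi(\lambda)$ and a neighborhood $W$ of $v$ such that $g(W)$ is not a neighborhood of $\pi(\lambda)$. By the choice of $R$, (4.6) defines a solution $x$ with $|(r,b)|<R$. Arbitrarily small common translations of the blocks $\lambda_i^a$ move $\pi(\lambda)$ outside $g(W)$ and leave $\bar\lambda^{b'}$ unchanged. The translated problems have no solution with $v$-block in $W$ and $|(r,b)|<R$. Hence $S(\cdot)$ is not l.s.c at $\lambda$. $\square$
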